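# Global Quadratic Convergence of Stochastic Gradient Descent with Adaptive Step Size and Warm-Up

Claude

*Autonomous unpublished manuscript*

## Abstract

A fast local rate is useful only if the region where it holds can be reached. Radhakrishnan, Belkin and Uhler showed that stochastic gradient descent (SGD) with matrix step size $W^\top W$ inverts a matrix at a locally quadratic rate when every epoch visits every example. They asked for a simple initialization that attains this rate. We show that a large initialization, followed by a scalar warm-up of the step size, attains it for every matrix of full column rank and every order of the examples. With $n$ columns and condition number $\kappa$, accuracy $\varepsilon$ takes $O(\log n\log^2\kappa+\log\log(1/\varepsilon))$ epochs. Allowing a single full-batch step gives the optimal dependence $\log\kappa+\log\log(1/\varepsilon)$. We also prove global, doubly exponential convergence under sampling with replacement.

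## 1. Introduction

Adaptive gradient methods are popular because their steps are cheap, but their guarantees are usually linear at best. Radhakrishnan et al. (2021) found an exception. For the loss $\frac12\|I-WX\|_F^2$, multiplying each stochastic gradient on the right by $W^\top W$ makes SGD converge quadratically per epoch (their Theorem 2).

That theorem requires a start in an unspecified neighborhood of $X^{-1}$, and it requires each epoch to use all examples. We remove both requirements. Our only change to the update is a predetermined scalar factor $\eta\le1$ during an initial phase. After this phase $\eta=1$, and the iteration is exactly theirs. The one-dimensional case shows the idea.

**Example (Number Inversion from Above).** Let $x\in[1,\kappa]$ and $a=wx$. Gradient descent on $\frac12(1-wx)^2$ with step size $\eta w^2$ is the map
$$f(a)=a+\eta a^2(1-a).$$
The usual small initialization $w=x/\kappa^2$ can give $a=\kappa^{-2}$. With $\eta=1$, the quantity $1/a$ then drops by at most one per step, so about $\kappa^2$ steps are needed.

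Start instead from $w=x$, so that $a\in[1,\ell]$ with $\ell=\kappa^2$. For $\eta=1/(3\ell^2)$, the map $f$ is increasing on $[1,\ell]$ and sends it onto $[1,1+\frac23(\ell-1)]$. Repeating with the new $\ell$ brings $a$ close to $1$ in $O(\log\kappa)$ steps. From there, $\eta=1$ gives $1-f(a)=(1+a)(1-a)^2$.

For full-batch descent started at a multiple of $X^\top$, this argument applies to each singular value separately. SGD does not preserve singular vectors, and a single step can change $WX$ by far more than its smallest singular value. Most of our work consists in showing that these errors are not amplified.

Section 2 reviews earlier results. Section 3 compares an epoch of SGD with a full-batch step, and Section 4 gives the global convergence theorem. Section 5 treats sampling with replacement. Section 6 gives a shorter warm-up together with lower bounds, and Section 7 lists what remains open.

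## 2. Related Work

The closest work is Radhakrishnan et al. (2021). Their experiments reach the local region by ordinary gradient descent, and they also suggest randomized Kaczmarz iteration (Strohmer & Vershynin, 2009). The guarantees for both methods require a number of passes that grows as $\kappa^2$. We know of no earlier global guarantee for their stochastic iteration.

Gower & Richtárik (2017) prove global linear convergence for a family of stochastic inversion methods, and Gower et al. (2018) accelerate them. The resulting bounds are polynomial in the condition number. Lin et al. (2021) obtain condition-free rates for approximating a positive definite matrix by quasi-Newton updates. Some methods that divide by data-dependent pivots, such as SR1 and Gauss–Jordan elimination, even terminate after $n$ rank-one updates. We make no claim to outperform these. Our subject is SGD with a schedule fixed in advance, whose steps use only additions and multiplications.

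Among full-batch methods, the Newton–Schulz iteration needs $O(\log\kappa+\log\log(1/\varepsilon))$ steps from a suitable multiple of $X^\top$ (Pan & Schreiber, 1991). Guo & Higham (2006) give initializations for the analogous iteration for matrix roots.

Several of our tools have precedents. The multiplier $W^\top W$ is the natural or relative gradient of blind source separation, where the closed dynamics of $WX$ is known as equivariance (Cardoso & Laheld, 1996; Amari, 1998). Li (2024) studies related multiplicative updates for fitting preconditioners. When $WX$ is large, the stochastic update resembles space dilation (Shor, 1970), and the full-batch update resembles the orthogonalization of Björck & Bowie (1971). The idea of controlling a sweep in arbitrary order by triangular truncation comes from the analysis of Gauss–Seidel and Kaczmarz methods; see Oswald & Zhou (2015).

## 3. SGD Epochs as Inexact Gradient Steps

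Let $d\ge n\ge2$. Let $X\in\mathbb R^{d\times n}$ have columns $x_i$ and singular values in $[\sigma,\kappa\sigma]$, where $\sigma>0$ and $\kappa\ge2$. For $W\in\mathbb R^{n\times d}$, the SGD step and the full-batch step with *factor* $\eta$ are
$$W\leftarrow W+\eta\,(e_i-Wx_i)x_i^\top W^\top W,\qquad W\leftarrow W+\eta\,(I-WX)X^\top W^\top W .$$
An *epoch* takes one SGD step for each $i$, in any order, with a common factor.

We write $\|\cdot\|$ for the spectral norm and $\Lambda=1+\log_2n\geq 2$. The letter $c$ denotes a sufficiently small positive absolute constant. The notation $O(\cdot)$ hides only absolute constants, and for matrices it refers to the spectral norm.

Put $A=WX$ and $R=I-A$. The two steps become
$$A\leftarrow A+\eta\,(e_i-Ae_i)(Ae_i)^\top A,\qquad A\leftarrow A+\eta RA^\top A. \tag{1}$$
Each step multiplies $W$ and $A$ on the left by the same matrix. If $A_0$ is invertible, it follows that $W-W^*=-RW^*$, where $W^*=A_0^{-1}W_0$. It therefore suffices to bound $R$.

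We call a passage from $A$ to $A_+$ a *$\nu$-accurate step with factor $\eta$* if
$$A_+=A+\eta R\big[(I+\Theta)A^\top+\Psi R^\top\big]A,\qquad\|\Theta\|,\|\Psi\|\le\nu. \tag{2}$$

**Proposition 1.** *Let $\|R\|\le\rho$, with $\rho>0$ and $\eta\ge0$.*

*(a) If $\mu=\eta\Lambda\rho(1+\rho)\le1/20$, then every epoch with factor $\eta$ is a $12\mu$-accurate step with factor $\eta$.*

*(b) Consider $N$ SGD steps with factor $\eta n/N$ that use each example between $(1-\delta)N/n$ and $(1+\delta)N/n$ times, where $\delta\le1$. If $\mu=\eta(1+\log_2N)(1+\rho)^2\le1/50$, then together they form a $(\delta+42\mu)$-accurate step with factor $\eta$.*

Appendix A contains the proof. As a first consequence, proved in Appendix B, we obtain a region of quadratic convergence that does not depend on $X$.

**Proposition 2.** *(a) If $\|R\|\le1/(40\Lambda)$, then every epoch with factor $1$ gives $\|R_+\|\le20\Lambda\|R\|^2$.*

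*(b) There is a list of $O(\Lambda)$ factors in $(0,1]$, depending only on $n$, such that epochs with these factors take any $R$ with $\|R\|\le0.9$ to one with $\|R\|\le1/(40\Lambda)$.*

## 4. SGD with Adaptive Step Size and Warm-Up

In our main result, subscripts count epochs. The orders may change from epoch to epoch and may be chosen adversarially.

**Theorem 1.** *There are $T=O(\log n\log^2\kappa)$ factors $\eta_0,\dots,\eta_{T-1}\in(0,1]$, depending only on $n$ and $\kappa$, with the following property. Start SGD at $W_0=X^\top/\sigma^2$, use factor $\eta_k$ in epoch $k<T$, and use factor $1$ afterwards. Then, for every choice of orders and every $j\ge0$,*
$$\|R_{T+j}\|\le2^{-2^j},\qquad\|R_{T+j+1}\|\le20\Lambda\|R_{T+j}\|^2 .$$
*In particular, $W_k$ converges quadratically to the pseudoinverse of $X$.*

The first part of the schedule is logistic:
$$b_0=\kappa^{-2},\qquad b_{k+1}=b_k+hb_k(1-b_k),\qquad\eta_k=hb_k^2, \tag{3}$$
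with $h$ of order $1/(\Lambda\log\kappa)$. The second part is the list in Proposition 2(b). Appendix D derives the theorem from the following stability result, which is proved in Appendix C.

**Proposition 3.** *Let $A_0$ be symmetric with spectrum in $[1,\kappa^2]$. Let $h>0$ and $\nu\geq 0$ satisfy $(h+\nu)\log\kappa\le c$, and let $m$ be the first index in (3) with $b_m\ge2/3$. Suppose that whenever $k<m$ and $\|A_k\|\le2/b_k$, the matrix $A_{k+1}$ arises from $A_k$ by a $\nu$-accurate step with factor $\eta_k$. Then $m=O(h^{-1}\log\kappa)$ and $\|I-A_m\|\le0.9$.*

**Intuition for the Schedule.** When $A$ is large, an epoch adds roughly $2\eta I$ to $(A^\top A)^{-1}$. Geometrically growing factors therefore erase the condition number quickly. This gives no control over the orthogonal factor of $A$, which SGD can rotate. Proposition 3 shows that these rotations add up without compounding, so a relative accuracy of order $1/\log\kappa$ per epoch is enough.

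**Remarks.** Only bounds on the singular values are needed. Crude bounds cost little, since they enter through $\log\kappa$.

When $d>n$, the solution has rank less than $d$, and Theorem 3 of Radhakrishnan et al. (2021) states that the order of convergence is then at most one. Their argument shows that the coefficient of the linear error term, here $I-XW^*$, is nonzero. However, the actual error $-RW^*$ is annihilated by this coefficient, so the argument does not restrict these trajectories.

## 5. SGD under Sampling with Replacement

Call a sequence of consecutive steps a *covering window* if it uses every example at least once. Let $\|R\|_1=\sum_{ij}|R_{ij}|$ and $H_n=\sum_{i\le n}1/i$.

**Theorem 2.** *Draw the examples independently and uniformly, start at $W_0=X^\top/\sigma^2$, and let $0<p<1$. There is a schedule of $O(n\log^6(n\kappa/p))$ SGD steps, depending only on $n,\kappa,p$, after which $\|R\|_1\le1/10$ with probability at least $1-p$. On this event, continuing with factor $1$ almost surely gives, after $t$ further steps,*
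$$\|R\|\le\exp\!\big(-2^{(1-o(1))\,t/(nH_n)}\big)\qquad(t\to\infty).$$

The second assertion rests on a deterministic fact. Both results are proved in Appendix E.

**Proposition 4.** *Let $\|R\|_1\le1/10$. Along any sequence of SGD steps with factor $1$, the quantity $\|R\|_1$ is nonincreasing. Over any covering window, $\|R_+\|_1\le3\|R\|_1^2$.*

**Remarks.** Radhakrishnan et al. (2021) state that quadratic convergence requires equal counts of the examples in an epoch. Proposition 4 shows that coverage suffices. They are right that the *expected* error is in general no better than linear. For diagonal $A$, entry $i$ stays fixed until example $i$ is drawn, and this fails to happen within $t$ steps with probability $(1-1/n)^t$. Individual trajectories are nevertheless doubly exponential.

## 6. How Short Can the Warm-Up Be?

A full-batch step with factor $b^2$ sends $A=Q/b$ exactly to $I$, for every orthogonal $Q$. One such step thus removes the need to control rotations. It also allows an arbitrary initial direction.

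**Theorem 3.** *Let $\widehat W\in\mathbb R^{n\times d}$ be any matrix such that $\widehat WX$ has singular values in $[1,K]$, where $K\ge2$. Start at $W_0=C\Lambda\widehat W$, for a suitable absolute constant $C$. There is a schedule of*
$$T=O(\log K+\Lambda\log\Lambda)$$
*passes, depending only on $n$ and $K$, after which epochs with factor $1$ satisfy both inequalities of Theorem 1. One of the $T$ passes is a full-batch step. All others are SGD epochs in arbitrary orders.*

Appendix F gives the proof. One may take $\widehat W=X^\top/\sigma^2$ with $K=\kappa^2$. For square $X$, one may also take $\widehat W=I/\sigma$ with $K=\kappa$. In both cases accuracy $\varepsilon$ takes $O(\log\kappa+\Lambda\log\Lambda+\log\log(1/\varepsilon))$ passes.

The next theorem, proved in Appendix G, shows that this dependence on $\kappa$ and $\varepsilon$ is optimal. It also shows that scaling $X^\top$ cannot replace warm-up, and that the full-batch step in Theorem 3 cannot be dropped.

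**Theorem 4.** *Let $d=n\ge3$, $\kappa\ge4$ and $\alpha\in\mathbb R$.*

*(a) Fix $T$ passes, each an epoch or a full-batch step, with arbitrary real factors. Fix one of the initializations $\alpha X^\top$ and $\alpha I$. If the result satisfies $\|R\|\le\varepsilon<1$ for every $X$ with extreme singular values $1$ and $\kappa$, then*
$$T\ge\tfrac12\log_3\kappa+\log_3\log(1/\varepsilon)-2 .$$

*(b) For $X=\operatorname{diag}(\kappa,1,\dots,1)$ and $W_0=\alpha X^\top$, SGD with factor $1$ needs at least $\kappa^2/2-2$ epochs to reach $\|R\|\le1/2$.*

*(c) From $W_0=\alpha I$, no fixed finite sequence of SGD steps with real factors achieves $\|R\|<1$ for every rotation matrix $X$.*

## 7. Discussion

A large initialization and a scalar warm-up turn the local theorem of Radhakrishnan et al. (2021) into a global one with polylogarithmic cost, under arbitrary orders and under sampling with replacement. Our results assume exact arithmetic. The absolute constants in the proofs are large and have not been optimized, and we have not tested the schedules numerically.

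Two gaps remain. Without a full-batch step, we do not know whether $\log^2\kappa$ in Theorem 1 can be lowered to $\log\kappa$. We also do not know the optimal dependence on $n$.

## A. Proof of Proposition 1

Let $\mathcal U(M)$ and $\mathcal L(M)$ be the strictly upper and strictly lower triangular parts of an $N\times N$ matrix $M$. We use the classical bound
$$\|\mathcal U(M)\|,\ \|\mathcal L(M)\|\le(1+\log_2N)\|M\|. \tag{4}$$
To see it, pad $M$ to size $2^s$ with $s=\lceil\log_2N\rceil$ and bisect the index set recursively. This writes $\mathcal U(M)$ as a sum of $s$ matrices. Each consists of submatrices of $M$ in disjoint rows and disjoint columns, so each has norm at most $\|M\|$.

**Exact identities.** Let the examples used be $i_1,\dots,i_N$, with $N=n$ in part (a). Let $Y$ have columns $y_j=\sqrt{n/N}\,e_{i_j}$. Write $A^{(j)}$ for the matrix before step $j$, and put $a_j=A^{(j)}y_j$. Let $\tilde A$ have columns $a_j$, let $\tilde R=Y-\tilde A$, and let $\Gamma$ have rows $a_j^\top A^{(j)}$. By (1),
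$$A^{(j)}=A+\eta\sum_{l<j}(y_l-a_l)\,a_l^\top A^{(l)}.$$
Multiply this on the right by $y_j$, or on the left by $a_j^\top$. With $U=\eta\,\mathcal U(\Gamma Y)$ and $L=\eta\,\mathcal L(\tilde A^\top\tilde R)$, we get
$$\tilde R(I+U)=RY,\qquad(I-L)\Gamma=\tilde A^\top A,\qquad A_+=A+\eta\tilde R\Gamma. \tag{5}$$
The matrices $I+U$ and $I-L$ are unit triangular, hence invertible. Set $\Xi=I-(I+U)^{-1}$ and $J=(I+U)^{-1}(I-L)^{-1}$. Then $\tilde A=AY+RY\Xi$, so (2) holds with
$$\Theta=YJY^\top-I,\qquad\Psi=YJ\Xi^\top Y^\top .$$
If $\|U\|,\|L\|\le1/5$, then
$$\|\Xi\|\le\tfrac54\|U\|,\qquad\|J\|\le\tfrac{25}{16},\qquad\|J-I\|\le\tfrac{25}{16}\|U\|+\tfrac54\|L\|. \tag{6}$$

**Part (a).** After conjugating by a permutation matrix, we may assume $Y=I$. Suppose that $\|\tilde R\|\le2\rho$. By (4),
$$\|L\|\le\eta\Lambda(1+2\rho)2\rho\le4\mu\le1/5.$$
The matrix $E=\tilde A^\top A-I=-R-\tilde R^\top A$ has norm at most $3\rho(1+\rho)$. Since $(I-L)^{-1}$ is lower triangular, (5) gives $U=\eta\,\mathcal U((I-L)^{-1}E)$. Hence $\|U\|\le4\mu\le1/5$, and (5) gives $\|\tilde R\|\le5\rho/4$.

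This implication also holds for every factor in $[0,\eta]$. The matrix $\tilde R$ is continuous in the factor and equals $R$ at factor $0$. Therefore the supposition $\|\tilde R\|\le2\rho$ holds. By (6), $\|\Theta\|\le12\mu$ and $\|\Psi\|\le8\mu$.

**Part (b).** Here $\|YY^\top-I\|\le\delta$ and $\|Y\|\le\sqrt2$. Suppose that $\|\tilde R\|\le3\rho$. Then, in turn,
$$\|\tilde A\|\le3(1+\rho),\qquad\|L\|\le9\mu\le\tfrac15,\qquad\|\Gamma\|\le\tfrac{15}4(1+\rho)^2,\qquad\|U\|\le6\mu\le\tfrac15 .$$
Thus $\|\tilde R\|\le\frac54\sqrt2\rho<3\rho$, and continuity again justifies the supposition. By (6), $\|\Theta\|\le\delta+42\mu$ and $\|\Psi\|\le24\mu$. ∎

## B. Proof of Proposition 2

If $\|R\|\le\rho$, then (2) implies
$$\|R_+\|\le\rho\big(\|I-\eta A^\top A\|+\eta\nu(1+2\rho)(1+\rho)\big). \tag{7}$$

(a) The case $R=0$ is trivial. Otherwise take $\rho=\|R\|\le1/80$ and $\eta=1$. Proposition 1(a) gives $\nu=12\Lambda\rho(1+\rho)$. Since $\|I-A^\top A\|\le3\rho$, we obtain $\|R_+\|\le\rho(3\rho+13\Lambda\rho)\le20\Lambda\rho^2$.

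(b) If $\rho\le0.9$, the singular values of $A$ lie in $[0.1,1.9]$. So (7) gives
$$\|R_+\|\le(1-\eta/200)\rho\qquad\text{when }\rho\le0.9,\ \ \eta\le\tfrac14,\ \ \nu\le\tfrac1{1200}. \tag{8}$$
Let $\theta=10^{-5}$ and $\rho_j=0.9-j\theta/(200\Lambda)$. As long as $\rho_j>1/(40\Lambda)$, use the factor $\theta/(\Lambda\rho_j)\le40\theta$. If $\|R_j\|\le\rho_j$, this epoch is $24\theta$-accurate, and (8) gives $\|R_{j+1}\|\le\rho_{j+1}$. The list ends after $O(\Lambda)$ epochs. ∎

## C. Proof of Proposition 3

Throughout the remaining appendices, $B=A^{-1}$ and $P=BB^\top=(A^\top A)^{-1}$.

**Lemma 1.** *Let $0<b\le1$, $\|A\|\le2/b$, $\|B\|\le2$ and $h+\nu\le c$. After a $\nu$-accurate step with factor $\eta=hb^2$, the matrix $A_+$ is invertible and*
$$B_+=B+\eta(I-B+Z)A^\top,\qquad P_+=P+\eta(2I-B-B^\top+Z'),$$
*where $Z,Z'=O(h+\nu)$.*

*Proof.* Substituting $R=-A(I-B)$ into (2) gives $A_+=A(I-\eta FA^\top A)$, where
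$$F=(I-B)\big[I+\Theta-\Psi(I-B)^\top\big]=I-B+O(\nu).$$
Since $\eta\|A^\top A\|\le4h$, we can invert to get
$$B_+=B+\eta(I-\eta FA^\top A)^{-1}FA^\top.$$
This is the first formula. For the second, expand $B_+B_+^\top$ using $A^\top B^\top=I$. The term quadratic in $\eta$ is $O(\eta h)$. ∎

**Reference sequence.** For $k<m$ we have $b_{k+1}-b_k\ge hb_k/3$. Hence $m=O(h^{-1}\log\kappa)$, and for $k\le m$,
$$\sum_{j<k}hb_j\le3b_k\le3,\qquad\sum_{j<k}\eta_j\le3b_k^2. \tag{9}$$
Define $S_0=B_0$ and $S_{k+1}=S_k+\eta_k(S_k^{-1}-I)$. On $[b_k,1]$, the map $s\mapsto s+\eta_k(1/s-1)$ is increasing and is at least $s$. It sends $b_k$ to $b_{k+1}$ and fixes $1$. So the $S_k$ are commuting symmetric matrices with
$$b_kI\preceq S_k\preceq I,\qquad\|S_k^{-1}S_j\|\le1\quad(j\le k). \tag{10}$$
Squaring the recursion gives
$$S_{k+1}^2=S_k^2+\eta_k(2I-2S_k+Z_k''),\qquad\|Z_k''\|\le h. \tag{11}$$

Put $Q_k=S_k^{-1}B_k$ and $q_k=\max_{j\le k}\|Q_j-I\|$, so that $q_0=0$. Let $\zeta=O(h+\nu)$ be a common bound for $h$ and for the errors $Z,Z'$ in Lemma 1.

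We prove by induction that $A_k$ is invertible and $q_k\le1/5$ for all $k\le m$. Assume this up to some $k<m$. For $j\le k$ we then have $\|B_j\|\le2$ and $\|A_j\|\le2/b_j$. Hence Lemma 1 applies to steps $0,\dots,k$, and $A_{k+1}$ is invertible.

**Near-orthogonality of $Q_k$.** Subtract (11) from the recursion for $P_j$ and sum:
$$P_k-S_k^2=\sum_{j<k}\eta_j\big[S_j(I-Q_j)+(I-Q_j)^\top S_j+Z_j'-Z_j''\big].$$
Multiply on both sides by $S_k^{-1}$. By (9) and (10),
$$\|Q_kQ_k^\top-I\|\le3b_k^2\Big(\frac{2q_k}{b_k}+\frac{2\zeta}{b_k^2}\Big)=6(b_kq_k+\zeta). \tag{12}$$

**Motion of $Q_k$.** We have $S_{k+1}(Q_{k+1}-Q_k)=B_{k+1}-S_{k+1}Q_k$ and $A_k^\top=S_k^{-1}Q_k^{-\top}$. So Lemma 1 yields
$$Q_{k+1}-Q_k=\eta_kS_{k+1}^{-1}\Big[(S_k^{-1}-I)(I-Q_kQ_k^\top)+S_k(I-Q_k)S_k^{-1}+Z_kS_k^{-1}\Big]Q_k^{-\top}.$$
By (10), (12) and $\|Q_k^{-1}\|\le5/4$,
$$\|Q_{k+1}-Q_k\|\le\tfrac54h\big[6(b_kq_k+\zeta)+b_kq_k+\zeta\big]\le9h(b_kq_k+\zeta).$$
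Thus $q_{j+1}\le(1+9hb_j)q_j+9h\zeta$ for all $j\le k$. By (9),
$$q_{k+1}\le9e^{27}mh\zeta=O\big((h+\nu)\log\kappa\big).$$
This is at most $1/5$ when $c$ is small, which closes the induction.

Finally, $A_m=Q_m^{-1}S_m^{-1}$ and $I\preceq S_m^{-1}\preceq\frac32I$. Therefore $\|A_m-I\|\le\frac14\cdot\frac32+\frac12<0.9$. ∎

## D. Proof of Theorem 1

The matrix $A_0=X^\top X/\sigma^2$ is symmetric with spectrum in $[1,\kappa^2]$. Use (3) with $h=\theta/(\Lambda\log\kappa)$, where $\theta$ is a small absolute constant.

If $\|A_k\|\le2/b_k$, then Proposition 1(a) applies with $\rho=3/b_k$ and $\mu\le12\Lambda h$. The epoch is therefore $\nu$-accurate with $\nu=144\theta/\log\kappa$. By Proposition 3, $\|R\|\le0.9$ after $O(\Lambda\log^2\kappa)$ epochs.

Append the factors from Proposition 2(b), after which $20\Lambda\|R_T\|\le1/2$. By Proposition 2(a), each further epoch replaces $20\Lambda\|R\|$ by at most its square. The limit is $W^*=A_0^{-1}W_0=(X^\top X)^{-1}X^\top$. ∎

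## E. Proofs of Proposition 4 and Theorem 2

*Proof of Proposition 4.* A step with example $i$ and factor $1$ reads
$$R_+=R(I-e_ie_i^\top)+rz^\top,\qquad r=Re_i,\quad z^\top=e_i^\top(R+R^\top-R^\top R). \tag{13}$$
Let $\rho\le1/10$ be the value of $\|R\|_1$ at the start of the sequence. While $\|R\|_1\le\rho$, we have $\|z\|_1\le2\rho+\rho^2\le2.1\rho$, and so
$$\|R_+\|_1\le\|R\|_1-0.79\|r\|_1.$$
This proves monotonicity. It also shows that the sum of $\|r\|_1$ over all steps is at most $\rho/0.79$.

Now unroll (13) over a covering window. The product of the projections $I-e_ie_i^\top$ vanishes, and right multiplication by any of them does not increase $\|\cdot\|_1$. The final residual therefore has $\|\cdot\|_1$-norm at most $2.1\rho\cdot\rho/0.79\le3\rho^2$. ∎

*Proof of Theorem 2.* Let $\lambda=\log(n\kappa/p)>1$. Choose a small absolute constant $\theta$, and then a large absolute constant $C_0$. Group the steps into rounds of length $N=\lceil C_0n\lambda^3\rceil$, and put $\Lambda_N=1+\log_2N=O(\lambda\log C_0)$. A round with factor $\eta$ consists of steps with factor $\eta n/N$. Call a round balanced if it meets the count condition of Proposition 1(b) with $\delta=\theta/\lambda$.

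Suppose all rounds of the following schedule are balanced. First use (3) with $h=\theta/(\lambda\Lambda_N)$. When $\|A_k\|\le2/b_k$, Proposition 1(b) applies with $\rho=3/b_k$, giving $\mu\le16\theta/\lambda$ and $\nu=O(\theta/\lambda)$. By Proposition 3, $\|R\|\le0.9$ after $O(\lambda^2\Lambda_N)$ rounds.

Next use rounds with factor $\theta/\Lambda_N$. These are $O(\theta)$-accurate while $\|R\|\le0.9$. By (8), after $O(\Lambda_N\log n)$ of them we have $\|R\|\le1/(10n^2)$, and hence $\|R\|_1\le1/10$.

The total number of rounds is $M=O(\lambda^3\log C_0)$. By the Chernoff bound for binomial variables, some round is unbalanced with probability at most
$$2nMe^{-\delta^2N/(3n)}\le2nMe^{-\theta^2C_0\lambda/3}\le e^{-\lambda}\le p$$
for large $C_0$, since $n\le e^\lambda$. The number of steps is $MN=O(n\lambda^6)$.

Split the subsequent steps into successive shortest covering windows. Their lengths are independent coupon-collector times with mean $nH_n$. By the strong law, the number $j(t)$ of windows completed within $t$ steps satisfies $j(t)/t\to1/(nH_n)$ almost surely. Proposition 4 gives $\|R\|\le3\|R\|_1\le0.3^{2^{j(t)}}$. ∎

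## F. Proof of Theorem 3

While all singular values of $A$ are large, the relative factor $h$ need not shrink with $n$.

**Lemma 2.** *Let $0<b\le1$, $\|A\|\le2/b$, $\|B\|\le\beta$ and $h+\Lambda\beta\le c$. After any epoch with factor $\eta=hb^2$, the matrix $A_+$ is invertible and $P_+=P+\eta\big(2I+O(h+\Lambda\beta)\big)$.*

*Proof.* Assume the order is $1,\dots,n$, and let the superscript $(j)$ denote values before step $j$. Put
$$a_j=A^{(j)}e_j,\qquad v_j=e_j-B^{(j)}e_j,\qquad\tau_j=\frac{\eta}{1+\eta a_j^\top(e_j-a_j)}.$$
When $A^{(j)}$ is invertible and the denominator is nonzero, the Sherman–Morrison formula and $B^{(j)}a_j=e_j$ give
$$B^{(j+1)}=B^{(j)}+\tau_jv_ja_j^\top,\qquad P^{(j+1)}=P^{(j)}+\tau_j(v_je_j^\top+e_jv_j^\top)+\tau_j^2\|a_j\|^2v_jv_j^\top. \tag{14}$$
Let $V_i=\sum_{j\le i}v_je_j^\top$ and $I_i=\sum_{j\le i}e_je_j^\top$. We prove the following by induction on $i=0,\dots,n$:

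- for all $j\le i$, the matrix $A^{(j)}$ is invertible and $\|a_j\|\le3/b$;
- $\|V_i-I_i\|\le6\Lambda\beta\le1/4$.

The case $i=0$ is trivial. Assume the claims for $i-1$. Then $|\eta a_j^\top(e_j-a_j)|\le12h$ for $j<i$, so $A^{(i)}$ is invertible. Moreover,
$$D=\sum_{j<i}\tau_je_je_j^\top=\eta\big(I_{i-1}+O(h)\big),\qquad D'=\sum_{j<i}\tau_j^2\|a_j\|^2e_je_j^\top=O(\eta h).$$
Summing (14) gives
$$P^{(i)}-P=V_{i-1}D+DV_{i-1}^\top+V_{i-1}D'V_{i-1}^\top=\eta\big(2I_{i-1}+O(h+\Lambda\beta)\big). \tag{15}$$
For small $c$, this matrix has norm at most $b^2/8$. Since $\frac14b^2I\preceq P\preceq\beta^2I$, we get $\|a_i\|\le\|A^{(i)}\|\le3/b$ and $\|B^{(i)}\|\le2\beta$.

Let $G=\sum_{j<i}\tau_je_ja_j^\top$. Then $B^{(i)}-B=V_{i-1}G$ and $I_{i-1}G=G$. Hence $\|G\|\le3\beta+\|G\|/4$, that is, $\|G\|\le4\beta$. The first formula in (14) also gives
$$I_i-V_i=\big(B+V_{i-1}\,\mathcal U(G)\big)I_i.$$
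By (4), its norm is at most $\beta+\frac54\cdot4\Lambda\beta\le6\Lambda\beta$. This closes the induction. The claims for $n$ yield (15) with $i=n+1$, which is the lemma. ∎

**The schedule.** Let $\theta\le10^{-4}$ be a small absolute constant. Set $C=1/\theta$, $\beta_0=\theta/\Lambda$ and $b_0=\beta_0/K$. Then $b_0^2I\preceq P_0\preceq\beta_0^2I$. Define
$$h_k=\begin{cases}\theta,&b_k\le\beta_0,\\ \theta/\Lambda,&b_k>\beta_0,\end{cases}\qquad\eta_k=h_kb_k^2,\qquad b_{k+1}^2=b_k^2+2\eta_k .$$
Let $m$ be the first index with $b_m\ge0.01$. Then $b_m\le0.02$ and $m=O(\log K+\Lambda\log\Lambda)$. Run $m$ epochs with these factors.

**The stochastic epochs.** We claim that, for $k<m$,
$$P_{k+1}=P_k+\eta_k(2I+E_k),\qquad\|E_k\|\le2.02\,b_k+3\cdot10^{-4}. \tag{16}$$
Assume this for all $j<k$. Then $\|E_j\|\le0.03$, $\sum_{j<k}\eta_j\le b_k^2/2$, and
$$P_k-b_k^2I=(P_0-b_0^2I)+\sum_{j<k}\eta_jE_j. \tag{17}$$
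So $0.98\,b_k^2I\preceq P_k\preceq(\beta_0^2+1.02\,b_k^2)I$. In particular, $\|A_k\|\le2/b_k$ and $\|B_k\|\le\beta_0+1.01\,b_k$.

If $b_k\le\beta_0$, Lemma 2 with $\beta=3\beta_0$ gives $E_k=O(\theta)$. Otherwise the epoch is $144\theta$-accurate by Proposition 1(a), and Lemma 1 gives
$$\|E_k\|\le2\|B_k\|+O(\theta)\le2.02\,b_k+O(\theta).$$
For small $\theta$, this proves (16).

**The full-batch step.** Write $b=b_m$. Since $\eta_jb_j\le\int_{b_j}^{b_{j+1}}s^2\,ds$, equations (16) and (17) imply
$$\|P_m-b^2I\|\le\beta_0^2+\tfrac{2.02}{3}b^3+1.5\cdot10^{-4}b^2\le0.7\,b^3 .$$
As $b\le0.02$, it follows that $\|I-b^2P_m^{-1}\|\le0.71\,b$ and $\|R_m\|\le1+\|A_m\|\le1.03/b$. A full-batch step with factor $b^2$ gives
$$R_{m+1}=R_m(I-b^2P_m^{-1}),\qquad\|R_{m+1}\|\le0.74 .$$
Proposition 2 now finishes the proof as in Appendix D. ∎

## G. Proof of Theorem 4

If $A$ is diagonal, then an epoch and a full-batch step both apply $f(a)=a+\eta a^2(1-a)$ to each diagonal entry.

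(a) Take $X=\operatorname{diag}(s,\kappa,1,\dots,1)$ with $s\in[1,\kappa]$. The final entry $R_{11}$ is a polynomial $g(s)$ of degree at most $D=2\cdot3^T$. It satisfies $g(0)=1$, and $|g|\le\varepsilon$ on $[1,\kappa]$. Among polynomials of degree at most $D$ bounded by $1$ on an interval, the Chebyshev polynomial of that interval has the largest modulus at each real point outside it. Hence
$$1\le\varepsilon\Big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^D\le\varepsilon e^{4D/\sqrt\kappa}.$$
This gives $3^T\ge\frac18\sqrt\kappa\log(1/\varepsilon)$, and the claim follows.

(b) Here $f(a)=a(1+a-a^2)$, and the first two diagonal entries start at $\alpha\kappa^2$ and $\alpha$. The point $0$ is fixed, and $|a|\ge2$ implies $|f(a)|\ge|a|$. So reaching $\|R\|\le1/2$ requires $0<|\alpha|<2/\kappa^2$.

For $0<|a|\le1/2$ we have $0<|f(a)|\le|a|(1+|a|)$, and so $1/|f(a)|\ge1/|a|-1$. The second entry therefore needs at least $1/|\alpha|-2>\kappa^2/2-2$ epochs to reach modulus $1/2$.

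(c) Suppose such a sequence exists. Let $X_\phi$ be the rotation by $\phi\in[0,2\pi]$ in the first two coordinates. The matrix $A$ remains block diagonal, and only steps with $i\le2$ change its leading $2\times2$ block. We restrict attention to that block.

A step multiplies the block on the left by $M=I+\eta(e_i-a)a^\top$, where $a=Ae_i$. The final block is invertible for every $\phi$. So every $M$ and every intermediate block is invertible, and $\alpha\ne0$.

As $\phi$ varies, each column of the block traces a loop in $\mathbb R^2\setminus\{0\}$. The two loops have the same winding number, because $A(e_1\cos t+e_2\sin t)$, for $0\le t\le\pi/2$, is a homotopy between them.

For the column used in a step,
$$a^\top Ma=\|a\|^2\det M\ne0 .$$
This quantity is continuous in $\phi$, so it has a constant sign $s$. The segment from $sa$ to $Ma$ therefore avoids the origin. Since $a$ and $-a$ have equal winding numbers in the plane, each step preserves the winding number.

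The winding number is $1$ at the start. At the end it is $0$, since $\|Ae_1-e_1\|<1$ for every $\phi$. This is a contradiction. ∎
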